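# On the Use of Cooperation for Solving Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of this paper is that γ-discounted zero-sum Markov Games (MGs) can be solved with polynomially many calls to an approximate solver for Markov Decision Processes (MDPs) if that solver may move both players, and cannot if it moves one player at a time. For the first half, we give two non-stationary variants of Value Iteration in which the players cooperate to reach states where the current iterate is wrong. One has a loss of order $\epsilon/(1-\gamma)$ with no concentrability coefficient, where $\epsilon$ is a regression error measured on its own training distribution. The other uses only the MDP solver. It needs no coverage assumption, function class or resets, its number of calls is independent of the number of states, and it extends to general-sum games. For the second half, we show that any algorithm which freezes one player while optimizing the other needs $2^{\Omega((1-\gamma)^{-1/3})}$ calls on deterministic turn-based games with two actions. This holds even if each call reveals, to exponential accuracy, the whole control problem faced by the free player.

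## 1 Introduction

Markov Games (MGs) [19] are the standard model of multi-agent Reinforcement Learning (RL). Large zero-sum games are usually attacked with subroutines borrowed from simpler problems. Approximate Dynamic Programming (ADP) [14] calls a regression routine. Policy iteration, double oracle [10], its deep version PSRO [9] and league training [21] call a single-agent RL routine, which responds to a frozen opponent. A basic question is whether good subroutines are enough to solve the game.

The known guarantees need more. ADP bounds multiply a function of γ, a concentrability coefficient and an error [11, 14]. Building on [1, 17], Pérolat, Piot, Scherrer and Pietquin [15] showed that non-stationary strategies bring the first factor down to order $1/(1-\gamma)$. Their two versions of Policy Search by Dynamic Programming trade the other factors against each other. PSDP1 has the smaller coefficient but evaluates best responses, while PSDP2 only regresses but must cover every pair of strategies. The coefficient never disappears, even though PSDP1 solves a control problem at every iteration. In a deterministic game it can be as large as the number of reachable positions. Later guarantees keep a coverage assumption [2, 3] or replace it with a bound on an eluder-type dimension [6, 8].

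This paper shows that a control subroutine can remove the coefficient, provided it is given a different task. In Cooperative Value Iteration (CoVI), one agent moves both players and is rewarded for finding errors of the current iterate. Polynomially many such searches make the iterate accurate under every way of playing. This yields a reduction from MGs to MDPs with no structural assumption on the game. As a second contribution, we prove that no such reduction exists when the subroutine moves a single player. The lower bound allows any reward, horizon, regularization, restart distribution and frozen strategy.

The algorithms combine known tools: boosting seen as a repeated game [4], entropy-regularized control [13, 23], correcting a predictor with the tests it fails [20], and learning a recursively defined function level by level [7]. Rewarding prediction errors goes back to [18], and adaptive training distributions are used in [16]. To our knowledge, the resulting reduction and the separation are new. The closest lower bounds [5, 22] are discussed in Section 5.

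Section 2 fixes notation. Section 3 presents the algorithms and Section 4 the lower bound. Section 5 compares them with earlier results. All proofs are in the appendices.

## 2 Background

A zero-sum MG has a finite state set $S$ of arbitrary size, action sets $A^1(s)$ and $A^2(s)$, a kernel $P$, a reward $r\in[-1,1]$ that Player 1 maximizes, and a discount factor γ. The initial state has law ρ. We write $z=(s,a,b)$ and
$$H=\frac1{1-\gamma},\qquad n=\max_s|A^1(s)||A^2(s)|,\qquad \|f\|_{p,\sigma}=(E_\sigma|f|^p)^{1/p}\quad(1\le p<\infty).$$

For stationary strategies μ and ν, let $\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma P_{\mu,\nu}v$, $\mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v$ and $\mathcal Tv=\max_\mu\mathcal T_\mu v$. The optimal value $v^*$ is the fixed point of $\mathcal T$ [19]. The value of any strategy μ against a best response is $v_\mu$. When $\mu_K,\dots,\mu_1$ are played cyclically in that order, this value is written $v_{\mu_K,\dots,\mu_1}$. It is the fixed point of $\mathcal T_{\mu_K}\cdots\mathcal T_{\mu_1}$ [15, Eq. (1)].

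A *joint strategy* π chooses the pair $(a,b)$ at each step, possibly at random and from the history. It is thus a policy of the MDP in which one agent moves both players. The law of $z_t$ under π, starting from ρ, is $d_t^\pi$.

The *cooperative control problem* with horizon $t$, terminal reward $g\in[-1,1]$ and temperature τ is to maximize
$$E_\pi[g(z_t)]-\tau\sum_{i=0}^{t}E_\pi\big[\mathrm{KL}(\pi_i\,\|\,\mathrm{uniform})\big],\tag{1}$$
where $\pi_i$ is the distribution of the joint action at step $i$. This is standard maximum-entropy RL. It is also an ordinary MDP whose actions are distributions.

A *solver of accuracy η* returns a Markov joint strategy within η of the maximum, whose action probabilities can be evaluated. Nothing is required of this strategy at states that it rarely visits.

## 3 Algorithms

Both algorithms follow Non-Stationary Value Iteration (NSVI). Start from $v_0=0$. For $k=1,\dots,K$, compute an approximation $Q_k$, with values in $[-H,H]$, of
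$$q_k=r+\gamma Pv_{k-1}.$$
Let $v_k(s)$, $\mu_k(s)$ and $\nu_k(s)$ be the value and optimal mixed actions of the matrix game $Q_k(s,\cdot,\cdot)$. Note that $|q_k|\le H$. The output plays $\mu_K,\dots,\mu_1$ cyclically. Only the computation of $Q_k$ is new.

### 3.1 Searching for Errors

Iterate $k$ is used at time $K-k$. The usual propagation argument, stopped before any change of measure, gives the following bound.

**Lemma 1.** *For every $p\ge1$,*
$$\|v^*-v_{\mu_K,\dots,\mu_1}\|_{p,\rho}\le 2H\max_k\sup_\pi\|Q_k-q_k\|_{p,d^\pi_{K-k}}+2H\gamma^K.$$

*Proof.* See Appendix A. □

Concentrability arises when this supremum is bounded through one fixed sampling distribution. We control it directly. Given $\delta\in(0,1]$, set
$$\Lambda=K\log(2n),\qquad \tau=\frac{\delta}{3\Lambda},\qquad R=\Big\lceil\frac{9\Lambda}{2\delta^2}\Big\rceil,\qquad \eta=\frac{\delta^3}{54\Lambda}.\tag{2}$$
At iteration $k$, the following *search loop* is run with horizon $t=K-k$. For $j=1,\dots,R$:

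1. Call the solver, with accuracy η and temperature τ, on the reward $(g_1+\dots+g_{j-1})/R$. Let $\pi_j$ be its output.
2. Choose a function $g_j$ with values in $[-1,1]$. It may depend on $\pi_j$.

**Lemma 2.** *For every joint strategy π,*
$$\frac1R\sum_{j=1}^RE_\pi[g_j(z_t)]\le\frac1R\sum_{j=1}^RE_{\pi_j}[g_j(z_t)]+\delta.$$
*This also holds if the last action includes a sign $\xi\in\{-1,1\}$ on which the $g_j$ depend.*

*Proof.* See Appendix B. □

The number of rounds is governed by Λ, which bounds the entropy of the players' choices. The number of states plays no role.

### 3.2 Cooperative Value Iteration with Regression (CoVI1)

In round $j$, CoVI1 regresses $r+\gamma v_{k-1}(s')$ on $z\sim d_t^{\pi_j}$ and obtains $f_j$ with values in $[-H,H]$. It sets $g_j=(|f_j-q_k|/2H)^p$. After the loop, $Q_k$ is the mean of $f_1,\dots,f_R$.

**Theorem 1.** *Suppose that every regression satisfies $\|f_j-q_k\|_{p,d_t^{\pi_j}}\le\epsilon$. Then, after $KR$ regressions and $KR$ solver calls,*
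$$\|v^*-v_{\mu_K,\dots,\mu_1}\|_{p,\rho}\le\frac{2}{1-\gamma}\big(\epsilon+2H\delta^{1/p}\big)+2H\gamma^K.$$

*Proof.* See Appendix C. □

**Remark 1.** With $\delta=(\epsilon/2H)^p$, the first term is $4\epsilon/(1-\gamma)$. This is the bound of PSDP2 with its concentrability coefficient replaced by 1.

**Remark 2.** In a deterministic game, one transition reveals the reward $g_j$. In a stochastic game with $p=2$, two independent next states give an unbiased sample of it.

For deterministic games, which [15] singles out as a target, the accuracy of the solver need not depend on ε. The *median version* of CoVI1 uses $\delta=1/5$ and $g_j=\mathbf 1\{|f_j-q_k|>4\epsilon\}$, and takes for $Q_k$ the pointwise median of the $f_j$.

**Theorem 2.** *Let the transitions and the initial state $s_0$ be deterministic. Suppose that every regression satisfies $\|f_j-q_k\|_{1,d_t^{\pi_j}}\le\epsilon$. The median version makes $O(K^2\log 2n)$ regressions and solver calls, with $\eta=1/(6750\Lambda)$. It ensures $|Q_k(z)-q_k(z)|\le4\epsilon$ at every $z$ reachable at time $K-k$, and*
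$$v^*(s_0)-v_{\mu_K,\dots,\mu_1}(s_0)\le\frac{8\epsilon}{1-\gamma}+2H\gamma^K.$$

*Proof.* See Appendix C. □

### 3.3 Cooperative Value Iteration without Regression (CoVI2)

In CoVI2, the last action of the cooperative agent includes a *bet* $\xi\in\{-1,1\}$ on the sign of the error. The value function is built from these bets.

Let $f_j(z)=H$ if, given $z$, the strategy $\pi_j$ is at least as likely to bet $+1$ as $-1$. Otherwise let $f_j(z)=-H$. Set
$$g_j(z,\xi)=\frac{\xi\,(q_k(z)-f_j(z))}{2H},\qquad Q_k=\frac1R\sum_{j=1}^Rf_j.$$
This reward is linear in $q_k$. Replacing $q_k(z)$ with $r+\gamma v_{k-1}(s')$ therefore gives an unbiased sample from an ordinary trajectory started at ρ.

**Theorem 3.** *Let $0<\alpha\le H$, $K=\lceil H\log(4H/\alpha)\rceil$ and $\delta=\alpha/(8H^2)$. In every zero-sum MG, CoVI2 achieves*
$$\|v^*-v_{\mu_K,\dots,\mu_1}\|_{1,\rho}\le\alpha$$
*with*
$$O\!\left(\frac{H^6\log^2(4H/\alpha)\,\log 2n}{\alpha^2}\right)$$
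*solver calls, of the inverse-polynomial accuracy given in (2), and no other access to the game.*

*Proof.* See Appendix C. □

**Remark 3.** Evaluating $v_k(s)$ or $\mu_k(s)$ takes $O(nR)$ evaluations of solver outputs and one matrix game. It does not call $v_{k-1}$. The reduction thus runs in polynomial time when the solver and its outputs are counted at unit cost.

The zero-sum structure is used only in the matrix game. Consider $M$ players with rewards $r^i\in[-1,1]$ and at most $n$ joint actions per state. Run the loop once per player to approximate $q_k^i=r^i+\gamma Pv^i_{k-1}$ by $Q_k^i$. At each state, select an equilibrium of the normal-form game $(Q^i_k(s,\cdot))_i$, and let $v^i_k(s)$ be its payoffs.

**Theorem 4.** *With the parameters of Theorem 3 and $M$ times as many calls, no player can gain more than α in expectation from ρ by deviating from the resulting non-stationary profile. The profile is an α-Nash equilibrium if Nash equilibria are selected, and an α-coarse correlated equilibrium if coarse correlated equilibria are selected.*

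*Proof.* See Appendix C. □

### 3.4 Summary

CoVI1 propagates a regression error linearly in the horizon, without a concentrability coefficient. CoVI2 shows that an MDP solver alone is enough. Both ask the solver to move the two players together, and the next section shows that this cannot be avoided.

## 4 One-Sided Algorithms

We consider an oracle strong enough to replace any subroutine that moves a single player.

**One-sided queries:** A query names an initial distribution σ, a *frozen* player and a strategy for that player. The strategy may be randomized and history-dependent, which includes mixtures of strategies. The answer is a complete game $\hat G$ on the same states and actions.

The answer is *η-valid* if, for **every** strategy of the free player, the laws of the trajectory from σ in $\hat G$ and in the true game $G$ are within η in total variation. A *one-sided algorithm* learns about $G$ only through such queries. Its computation is unrestricted.

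**Remark 4.** From $\hat G$ the algorithm can simulate, evaluate strategies and solve regressions. It can also optimize the free player for any bounded reward and any horizon, with or without regularization. The errors of these operations vanish polynomially with η. Viewed as reductions to their subroutines, the four algorithms of [15], double oracle, PSRO, fictitious play and league training are therefore one-sided. So is CoVI if its solver is replaced by alternating optimization of the two players.

**Theorem 5.** *Let $D\ge3$ be an integer and $H\ge10(D+1)^3$. There is a family of deterministic turn-based MGs with at most two actions per state, which differ only in their transitions and start at $s_0$, with the following property. For every randomized one-sided algorithm making fewer than $2^D$ queries, there are a game in the family and a rule for giving $2^{-D}$-valid answers such that the output strategy μ satisfies*
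$$E\big[v^*(s_0)-v_\mu(s_0)\big]\ge H/4.$$
*If $2^{O(D^2)}$ actions per state are allowed, $H\ge4D+2$ suffices.*

*Proof.* The games are described below and analyzed in Appendix D. □

One-sided algorithms thus need $2^{\Omega(H^{1/3})}$ queries with two actions, and $2^{\Omega(H)}$ queries when $\log n=O(H^2)$. In both cases CoVI2 needs only polynomially many calls.

**The games:** Let $N=2^D$, $\ell=5D$ and $m=(D+1)\ell$. A game is determined by secret words $x_1^*,\dots,x^*_N\in\{0,1\}^\ell$ and $y^*_1,\dots,y^*_N\in\{0,1\}^m$. Put $x_0^*=0^\ell$.

A state holds a dyadic interval $I\subseteq\{1,\dots,N\}$, a *ticket* $u\in\{0,1\}^\ell$, a *claim* $c\in\{0,1\}^\ell\cup\{\bot\}$, and the moves made in the current round. There are also two absorbing states, Win and Loss. The reward is 1 in Win and 0 elsewhere. Initially $I=\{1,\dots,N\}$, $u=x_0^*$ and $c=\bot$. Words are spelled one bit per step, and there are two kinds of rounds.

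- **Door $j$.** Here $|I|\ge2$ and $j$ is the last index of the left half of $I$. Player 2 spells $x\in\{0,1\}^\ell$. Player 1 then passes or replies.
  - After a *pass*, $I$ becomes its left half and $c$ becomes $x$.
  - In a *reply*, Player 1 spells $y\in\{0,1\}^m$. If $(x,y)=(x_j^*,y_j^*)$, then $I$ becomes its right half and $u$ becomes $x$. Otherwise the game moves to Loss.
- **Leaf $j$.** Here $I=\{j\}$. Player 1 spells $y$. The game moves to Win if $u=x^*_{j-1}$, $y=y_j^*$ and $c\ne x^*_j$, and to Loss otherwise.

Player 1 can force a win, but needs $y_N^*$ to do so. A secret of either player affects the play only together with a secret of the other. Each one-sided query therefore advances by at most one index along a chain of length $2^D$, while a play has at most $D+1$ rounds. Revealing one secret per query is a classical scheme for oracle lower bounds [12].

**Remark 5.** The value is equally hard to find. If leaf $N$ always leads to Loss, the value drops from at least $H/2$ to 0. With probability at least $1-2^{-D}$, the answers constructed in Appendix D are valid for both games.

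## 5 A Comparison

The first four rows below are the results of [15], with $m$ denoting the period of the strategy.

| Algorithm | Factor in γ | Distributions to be covered | Source of ε | Control subroutine |
|---|---|---|---|---|
| NSVI | $\frac{2\gamma}{(1-\gamma)(1-\gamma^m)}$ | all pairs of strategies | regression | none |
| NSPI | $\frac{2\gamma}{(1-\gamma)(1-\gamma^m)}$ | all pairs of strategies | best response | one player |
| PSDP1 | $\frac{2}{1-\gamma}$ | mainly $\mu^*$ against all ν | best response | one player |
| PSDP2 | $\frac{4}{1-\gamma}$ | all pairs of strategies | regression | none |
| CoVI1 | $\frac{2}{1-\gamma}$ | none | regression | both players |
| CoVI2 | $\frac{2}{1-\gamma}$ | none | solver, through δ | both players |

Theorem 5 explains the third column. Without a well-chosen sampling distribution or other prior knowledge, no polynomial algorithm built from the subroutines of the first four rows can solve all games.

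Zhang and Sandholm [22] prove exponential lower bounds for one algorithm, double oracle, on games with few states. Theorem 5 applies to all one-sided algorithms, and so necessarily uses games with many states.

Hazan and Koren [5] show that every algorithm with payoff and best-response oracles needs $\tilde\Omega(\sqrt A)$ time on $A\times A$ matrix games. Our oracle is stronger than theirs. It reveals the whole payoff vector against a mixed action, so multiplicative weights [4] solves a matrix game to accuracy α in $O(\log A/\alpha^2)$ queries. The obstacle in Theorem 5 comes from the sequential structure.

The results of [2, 3, 6, 8] are sample complexity bounds under structural assumptions, whereas ours are reductions. We do not claim that cooperative control is easy. It contains the exploration problem, and the outputs of the subroutines must be rich enough to encode the values. Conversely, Theorem 5 is a worst-case statement. It does not exclude one-sided methods whose subroutines generalize to states they have never visited.

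## 6 Conclusion

A single-agent solver is enough to solve a zero-sum Markov game, with no concentrability coefficient and no dependence on the number of states, when it moves both players in search of errors. When it moves one player against a frozen opponent, superpolynomially many calls can be necessary, whatever objective it is given.

The polynomial in Theorem 3 has not been optimized, and we do not know the best exponent in Theorem 5. It would also be useful to know what survives when the solver only competes with a restricted class of strategies. On the practical side, Theorem 2 suggests an experiment for deterministic board games: train the value function on positions reached by a pair of players rewarded for its errors.

## A Proof of Lemma 1

Write $e_k=Q_k-q_k$, and let $|e_k|_{\mu,\nu}(s)$ be the mean of $|e_k(s,a,b)|$ under $(\mu,\nu)$.

Let $\mu^*$ be an optimal stationary strategy, so that $v^*\le\mathcal T_{\mu^*,\nu_k}v^*$. Since $\nu_k$ is optimal for $Q_k$, we have $v_k\ge\mathcal T_{\mu^*,\nu_k}v_{k-1}-|e_k|_{\mu^*,\nu_k}$. Hence
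$$v^*-v_k\le\gamma P_{\mu^*,\nu_k}(v^*-v_{k-1})+|e_k|_{\mu^*,\nu_k}.$$

Next let $w_0=v_{\mu_K,\dots,\mu_1}$ and $w_k=\mathcal T_{\mu_k}w_{k-1}$, so that $w_K=w_0$. Choose $\nu'_k$ with $w_k=\mathcal T_{\mu_k,\nu_k'}w_{k-1}$. Since $\mu_k$ is optimal for $Q_k$, we have $v_k\le\mathcal T_{\mu_k,\nu_k'}v_{k-1}+|e_k|_{\mu_k,\nu_k'}$. Hence
$$v_k-w_k\le\gamma P_{\mu_k,\nu'_k}(v_{k-1}-w_{k-1})+|e_k|_{\mu_k,\nu_k'}.$$

Let $\pi'$ play $(\mu^*,\nu_{K-t})$ at time $t$, and let $\pi''$ play $(\mu_{K-t},\nu'_{K-t})$. Unroll both inequalities and add them, using $v_0=0$ and $|v^*|,|w_0|\le H$. For every $s$,
$$0\le v^*(s)-w_K(s)\le\sum_{\pi\in\{\pi',\pi''\}}\sum_{t=0}^{K-1}\gamma^tE_\pi\big[|e_{K-t}(z_t)|\ \big|\ s_0=s\big]+2H\gamma^K.$$
By Jensen's inequality, the $\|\cdot\|_{p,\rho}$ norm of each conditional expectation is at most $\|e_{K-t}\|_{p,d_t^\pi}$. The triangle inequality concludes. □

## B Proof of Lemma 2

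**An identity.** Fix a terminal reward $g$, and let $J(\pi)$ be the objective (1). In this appendix $a$ denotes the whole action, including the bet if there is one. Define backwards
$$W_t=g,\qquad V_i(s)=\tau\log E_{a\sim\mathrm{uniform}}\,e^{W_i(s,a)/\tau},\qquad W_{i-1}=PV_i,$$
and let $\pi_i^*(a|s)=\mathrm{uniform}(a)\,e^{(W_i(s,a)-V_i(s))/\tau}$.

Under any π, the expectation of $\sum_i(W_i(s_i,a_i)-V_i(s_i))$ telescopes to $E_\pi g-E_\rho V_0$. Each term of this sum equals $\tau\log(\pi_i^*/\mathrm{uniform})$. Writing $\mathbb P_\pi$ for the law of the trajectory, we obtain
$$J(\pi)=E_\rho V_0-\tau\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^*}).\tag{3}$$
In particular $\pi^*$ is optimal.

**One round.** Let $J_j$ be the objective with reward $(g_1+\dots+g_{j-1})/R$. Let $\Phi_j$ be its maximum and $\pi_j^*$ the maximizer constructed above. For any π, put $\Delta(\pi)=\sqrt{2\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_j^*})}$. Pinsker's inequality gives $|E_\pi g_j-E_{\pi^*_j}g_j|\le\Delta(\pi)$. By (3),
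$$J_{j+1}(\pi)=J_j(\pi)+\frac{E_\pi g_j}{R}\le\Phi_j-\frac{\tau\Delta(\pi)^2}{2}+\frac{E_{\pi_j^*}g_j+\Delta(\pi)}{R}\le\Phi_j+\frac{E_{\pi_j^*}g_j}{R}+\frac1{2\tau R^2}.$$
Since $\pi_j$ is η-optimal, (3) also gives $\Delta(\pi_j)\le\sqrt{2\eta/\tau}$. Therefore
$$\Phi_{j+1}\le\Phi_j+\frac{E_{\pi_j}g_j+\sqrt{2\eta/\tau}}{R}+\frac1{2\tau R^2}.$$

**Summation.** We have $\Phi_1=0$. Since $t<K$, the sum of divergences in (1) is at most Λ. For every π, it follows that
$$\frac1R\sum_jE_\pi g_j\le\Phi_{R+1}+\tau\Lambda\le\frac1R\sum_jE_{\pi_j}g_j+\sqrt{2\eta/\tau}+\frac1{2\tau R}+\tau\Lambda.$$
By (2), each of the last three terms is at most $\delta/3$. □

## C Proofs of Theorems 1 to 4

**Theorem 1.** By assumption, $E_{\pi_j}g_j\le(\epsilon/2H)^p$. By convexity, $|Q_k-q_k|^p\le(2H)^p\frac1R\sum_jg_j$. Lemma 2 gives, for every π,
$$\|Q_k-q_k\|_{p,d_t^\pi}\le\big(\epsilon^p+(2H)^p\delta\big)^{1/p}\le\epsilon+2H\delta^{1/p}.$$
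Lemma 1 concludes. □

**Theorem 2.** Markov's inequality gives $E_{\pi_j}g_j\le1/4$. If $z$ is reachable at time $t$, some joint strategy reaches it with probability one. Applied to this strategy, Lemma 2 gives
$$\frac1R\sum_jg_j(z)\le\frac14+\frac15<\frac12.$$
More than half of the $f_j(z)$ are thus within $4\epsilon$ of $q_k(z)$, and so is their median. Lemma 1 bounds the loss, and (2) gives the number of calls and the accuracy. □

**Theorem 3.** Let $\bar\xi_j(z)$ be the mean bet of $\pi_j$ given $z$. By construction, $\bar\xi_jf_j=H|\bar\xi_j|$. Since $|q_k|\le H$,
$$E_{\pi_j}g_j=\frac{E_{\pi_j}\big[\bar\xi_jq_k-H|\bar\xi_j|\big]}{2H}\le0.$$
Moreover, $\frac1R\sum_jg_j(z,\xi)=\xi(q_k(z)-Q_k(z))/2H$. Given any joint strategy π, add to it the bet $\xi=\mathrm{sign}(q_k(z)-Q_k(z))$, with ties broken arbitrarily. Lemma 2 then gives
$$\|Q_k-q_k\|_{1,d^\pi_{K-k}}\le2H\delta.\tag{4}$$
By Lemma 1, the loss is at most $4H^2\delta+2H\gamma^K\le\alpha$. The number of calls is $KR=O(K^2\log(2n)/\delta^2)$. □

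**Theorem 4.** Inequality (4) holds for each player. Fix a player $i$. Let π be the joint strategy obtained when $i$ uses any strategy and the others follow the profile. For $t<K$, put
$$\beta_t=E_\pi\big[r^i(z_t)+\gamma v^i_{K-t-1}(s_{t+1})-v^i_{K-t}(s_t)\big]=E_\pi\big[q^i_{K-t}(z_t)-v^i_{K-t}(s_t)\big].$$
The equilibrium condition at $s_t$ gives $E_\pi[Q^i_{K-t}(z_t)-v^i_{K-t}(s_t)]\le0$. With (4), this yields $\beta_t\le2H\delta$. If π is the profile itself, the same expectation is zero, so $\beta_t\ge-2H\delta$.

The sum $\sum_{t<K}\gamma^t\beta_t$ is the expected $K$-step return of $i$ minus $E_\rho v_K^i$. A deviation therefore gains at most $4H^2\delta$ during the first $K$ steps, and at most $2H\gamma^K$ afterwards. □

## D Proof of Theorem 5

Draw all the secrets independently and uniformly. We use two properties of bisection. If a play reaches leaf $j$, its last pass, if any, was at door $j$. Its last successful reply, if any, was at door $j-1$.

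**Step 1: the value.** Let Player 1 reply $y_j^*$ at door $j$ when $x=x_j^*$, pass otherwise, and spell $y_j^*$ at leaf $j$. At that leaf, the ticket is $x^*_{j-1}$. The claim is either ⊥ or a word passed at door $j$, so it differs from $x_j^*$. Player 1 therefore wins within
$$L=D(\ell+1+m)+m\le5(D+1)^3\le H/2$$
steps. Hence $v^*(s_0)\ge\gamma^LH\ge(1-L/H)H\ge H/2$.

**Step 2: the last secret is needed.** Let Player 2 spell $x_j^*$ at every door $j$. If Player 1 passes at least once and reaches leaf $j$, the claim is $x_j^*$ and Player 1 loses. A win thus requires reaching leaf $N$ and spelling $y_N^*$. No earlier transition depends on $y^*_N$. Any strategy μ chosen from the other secrets and independent randomness therefore satisfies $E[v_\mu(s_0)]\le2^{-m}H$.

**Step 3: an ideal run.** Let $G_k$ be the game in which every reply at a door $j>k$, and every word at a leaf $j>k$, leads to Loss. It depends only on the secrets of index at most $k$.

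In the *ideal run*, the $k$-th query is answered with $G_k$. That query then depends only on the algorithm's random bits and on the secrets of index less than $k$. We condition on these.

Say that a play of $G_k$ *diverges* if it uses a transition on which $G_k$ and $G$ differ. Let $Z_k$ be the supremum, over the strategies of the free player, of the probability of divergence. Coupling the two games shows that the answer $G_k$ is $Z_k$-valid. We claim that
$$E[Z_k]\le N^{-3}.\tag{5}$$

The maximizing strategy may depend on all the secrets, so we use the following observation. The probability of a feasible finite history is a product of three factors, due to σ, to the frozen player and to the free player. The last factor is at most 1, and equals 1 for a pure strategy consistent with the history. Suppose that every minimal history realizing an event is consistent with some pure strategy in a set $\mathcal B$. Then, under any strategy of the free player, the probability of the event is at most the sum of its probabilities under the members of $\mathcal B$.

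*Case 1: Player 1 is frozen.* Divergence requires Player 1 to complete the word $y_j^*$ in a round of index $j>k$. Player 2 makes at most $D\ell$ moves, so we can take for $\mathcal B$ the $2^{D\ell}$ strategies that spell a fixed string of bits.

Under such a strategy, the play of $G_k$ is independent of $(y_j^*)_{j>k}$. Player 1 completes at most one word in a round of index greater than $k$, since the game then moves to Loss. That word equals the corresponding secret with probability $2^{-m}$. Hence
$$E[Z_k]\le2^{D\ell-m}=2^{-\ell}\le N^{-3}.$$

*Case 2: Player 2 is frozen.* Let $\mathcal E$ be the event that one of the following holds:

- the state at some door $j\ge k$ holds the complete word $x=x_j^*$;
- the initial state has $i=\min I>k$ and ticket $x^*_{i-1}$.

Divergence implies $\mathcal E$. This is immediate at a door $j>k$. At a leaf $j>k$, divergence requires $u=x_{j-1}^*$. If some reply has succeeded, the last one was at door $j-1\ge k$, and the first alternative holds. Otherwise $u$ is the initial ticket and $j$ is the least element of the initial interval, so the second holds.

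A minimal history realizing $\mathcal E$ contains no completed leaf round and no failed reply. Its successful replies are all at doors $j<k$, because a success at door $k$ would be preceded by $\mathcal E$. It is therefore also a history of $G_{k-1}$, with the same probability.

For each set of depths, consider the pure strategy that replies $y_j^*$ at doors $j<k$ of those depths and passes at all other doors. If the initial state is in the middle of a reply at a door $j<k$, this strategy spells the remaining bits of $y_j^*$. Everywhere else it spells zeros. These $2^D$ strategies form a suitable set $\mathcal B$.

Under each of them, the play of $G_{k-1}$ is independent of $(x_j^*)_{j\ge k}$. The event $\mathcal E$ involves at most $D+1$ comparisons with those secrets. Hence
$$E[Z_k]\le2^D(D+1)2^{-\ell}\le N^{-3}.$$
This proves (5).

**Step 4: the real run.** Answer the $k$-th query with $G_k$ if that answer is $1/N$-valid, and with $G$ otherwise. All answers are then valid.

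By (5) and Markov's inequality, $\Pr(Z_k>1/N)\le N^{-2}$ in the ideal run. There are fewer than $N$ queries, so the real and ideal runs coincide with probability at least $1-1/N$. The output of the ideal run does not use $y_N^*$. By Step 2, the real output satisfies
$$E[v_\mu(s_0)]\le H(2^{-m}+1/N)\le H/4.$$
Together with Step 1, this gives an expected loss of at least $H/4$ on average over the secrets, and hence for some fixed choice of them.

Finally, let each word be a single action, with passing as one more action of Player 1. There are then at most $2^m+1=2^{O(D^2)}$ actions per state, and $L=2D+1$. The proof is unchanged, and $L\le H/2$ holds as soon as $H\ge4D+2$. □
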